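# How many good experts does an aggregation type classifier need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregation rule of Cholaquidis, Fraiman, Kalemkerian and Llop labels a point by a vote among the observations on which $M$ experts give nearly the same answers as on that point. We ask what such a vote can achieve, uniformly in $M$, when a fraction $\rho$ of the experts is good, the others are arbitrary, and the tolerance for disagreement may be chosen freely at each point. Uniform consistency is possible if and only if $\rho>1/9$. Above this threshold, the optimal rate with $l$ observations and bounded noise is $l^{-1/N}$, where $N$ is the number of iterations of $s\mapsto s^2+2\rho/(1-\rho)$ needed to carry $0$ beyond $1$. We also find the optimal exponent under arbitrary noise. An explicit weighted vote attains both exponents.

*Key words:* Supervised classification; non-linear aggregation; minimax rates; Johnson bound.

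## 1 Introduction

A panel of classifiers, or experts, gives a notion of proximity on any feature space: two points are close if few experts separate them. Mojirsheibani [13] proposed to classify a point by a vote among the observations that no expert separates from it. Kernel and nearest neighbor versions were studied in [14], [15] and [16], and Biau et al. [2] developed the idea for regression. The optimality results for these methods concern a fixed panel, or have remainders that deteriorate as it grows.

Cholaquidis, Fraiman, Kalemkerian and Llop [5], working in a general metric space, admit as voters the observations on which at most a fraction $\alpha$ of the experts change their answer. They prove consistency and rates when $\alpha<1/2$ and a fraction $1-\alpha$ of the experts converge to the Bayes rule, whatever the others do. Under that hypothesis the good experts form a majority, so simply following the majority is consistent too. This suggests a question that we have not found in the literature. If the voters are selected in the best possible way, how small a minority of good experts is enough, and at what cost in sample size?

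We answer it for panels of unrestricted size. The critical fraction is one ninth. Above it the optimal rate is polynomial, and its exponent is determined by the iteration of a quadratic map. The upper bounds are attained by one weighted vote that combines several tolerances. The lower bounds come from examples in which all tolerances give the wrong answer at once.

Several ingredients are classical. Lemma 1 combines Johnson's bound [9] with the greedy proof of the Caro–Wei bound for independent sets. It plays the role of the covering lemma of kernel regression [6]; see also [1]. The example for $\rho\le1/9$ is a discrete form of the observation in [8] that, in high dimension, points of a dispersed class can be closer to a concentrated class than to each other. Other failures of local voting in infinite dimension are discussed in [3]. The examples for $\rho>1/9$ use a variant of the broadcast process on a tree [7].

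Section 2 defines the rules and the exponents. Section 3 states the results, and Section 4 gives some numerical values. The proofs are in the Appendix.

## 2 The setup

Let $\mathcal F$ be a separable and complete metric space and $(X,Y)$ a random pair in $\mathcal F\times\{0,1\}$. Write $\mu$ for the law of $X$, and put $\eta(x)=\mathbb P(Y=1|X=x)$ and $g^*=\mathbb I_{\{\eta>1/2\}}$. The experts $g_1,\dots,g_M:\mathcal F\to\{0,1\}$ are fixed. If they are trained on a separate sample, as in [5], everything is conditional on that sample.

The experts are aggregated using $l$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The risk of a rule is $L(g)=\mathbb P(g(X)\ne Y)$, where the probability includes these copies, and $L^*=L(g^*)$. With $\nu(dx)=|2\eta(x)-1|\,\mu(dx)$, we have the usual identity

$$L(g)-L^*=\int \mathbb P\big(g(x)\ne g^*(x)\big)\,\nu(dx).\tag{1}$$

Let $d(x,x')=\frac1M\#\{m:g_m(x)\ne g_m(x')\}$. The classifier of [5] with tolerance $\alpha$ is

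$$g_T(x,\alpha)=\mathbb I\Big\{\sum_{i:\,d(x,X_i)\le\alpha}(2Y_i-1)>0\Big\}.$$

A **consensus rule** is a classifier of the form $g_T(x,\hat\alpha)$, where $\hat\alpha\in[0,1]$ may depend on $x$, on the data, and even on the unknown distribution.

**Remark 1.**

a) The definition covers a cross-validated tolerance. It also covers the nearest neighbor rules for $d$, with all tied neighbors voting.

b) It covers every weighted vote

$$g_w(x)=\mathbb I\Big\{\sum_{i=1}^l w\big(d(x,X_i)\big)(2Y_i-1)>0\Big\}$$

with $w\ge0$ nonincreasing and $w(0)>0$. Indeed, this sum is a positive combination of sums defining $g_T(x,\alpha)$, so $g_w(x)$ agrees with at least one of their verdicts.

A *problem* consists of a distribution and a finite panel of any size $M$. For $0<\rho<1$, $\beta\ge0$ and $0\le h\le1$, let $\mathcal P(\rho,\beta,h)$ be the class of problems such that

- some set of at least $\rho M$ experts has average excess risk $L(g_m)-L^*$ at most $\beta$;
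- $|2\eta(X)-1|\ge h$ almost surely.

We call the experts in this unknown set *good*. The second condition is the bounded noise condition of [12]. It is void for $h=0$, and for $h=1$ it says that there is no noise.

To define the exponents, put

$$c=\frac{2\rho}{1-\rho}.$$

To a finite or infinite word $\omega_1\omega_2\dots$ of zeros and ones we associate the orbit

$$s_0=0,\qquad s_i=s_{i-1}^2+c\,\omega_i .\tag{2}$$

The word is *admissible* if all $s_i\le1$. Let $z_i$ be the number of zeros among its first $i$ letters. With $0^0=1$, define

$$N_\lambda=\sup_{\omega\text{ admissible}}\ \sum_{i\ge0}\lambda^{z_i},\qquad N=N_0,\qquad \widetilde N=N_{1/2}.$$

Thus $N$ is the first time that the orbit of $0$ under $s\mapsto s^2+c$ exceeds $1$. Since $s^2+c-s=(s-\frac12)^2+c-\frac14$, it is finite when $c>1/4$, that is, when $\rho>1/9$. Otherwise the orbit stays in $[0,1/2]$. When $N$ is finite, $N+1\le\widetilde N\le2N$, because the word $1^{N-1}000\dots$ is admissible and no admissible word contains $N$ consecutive ones.

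## 3 Asymptotic results

The first result shows that any fraction of good experts above one ninth is enough. Neither the weights nor the constants depend on $M$, on $\mathcal F$ or on the distribution.

**Theorem 1.** *Let $1/9<\rho<1$, $\beta\ge0$ and $l\ge1$.*

*a) There is a nonincreasing step function $w$, depending only on $\rho,\beta,l$, such that for every $h>0$ and every problem in $\mathcal P(\rho,\beta,h)$,*

$$L(g_w)-L^*\le \frac{C(\rho)}{h}\Big(\beta+\frac1l\Big)^{1/N}.$$

*b) For every $\Lambda>\widetilde N$ there is such a function, depending also on $\Lambda$, such that for every problem in $\mathcal P(\rho,\beta,0)$,*

$$L(g_w)-L^*\le C(\rho,\Lambda)\Big(\beta^2+\frac1l\Big)^{1/\Lambda}.$$

The weights are given in (4) below. The next result shows that neither exponent of $l$ can be improved, even when the good experts are exactly optimal.

**Theorem 2.** *Let $1/9<\rho<1$.*

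*a) There is $\kappa_0>0$ such that, for every large $l$, there is a problem in $\mathcal P(\rho,0,1)$ on which every consensus rule $g$ satisfies $L(g)-L^*\ge\kappa_0\,l^{-1/N}$.*

*b) For every $0<\Lambda<\widetilde N$, the same holds with the class $\mathcal P(\rho,0,0)$ and the bound $\kappa_0\,l^{-1/\Lambda}$.*

At one ninth and below there is no uniform guarantee, even for rules that use the distances in some other way than voting.

**Theorem 3.** *Let $0<\rho\le1/9$ and $l\ge1$. There are two problems in $\mathcal P(\rho,0,1)$, with the same $M$ and with $L^*=0$, such that:*

*a) on the first, every consensus rule has risk greater than $1/5$;*

*b) every rule whose prediction at $x$ is a given function of $\big(d(x,X_i),Y_i\big)_{i\le l}$ has risk greater than $1/5$ on at least one of them.*

To summarize, let $\mathcal R_l(\rho,h)$ be the infimum over consensus rules of the worst excess risk on $\mathcal P(\rho,0,h)$. Then

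$$\mathcal R_l(\rho,h)\ \begin{cases}\ge1/5, & \rho\le1/9,\\[2pt] \asymp l^{-1/N}, & \rho>1/9,\ h>0,\\[2pt] =l^{-1/\widetilde N+o(1)}, & \rho>1/9,\ h=0.\end{cases}$$

**Remark 2.** Here is an informal reason for the quadratic map. Encode the answers of the arbitrary experts as unit vectors. The good experts subtract $c$ from the inner product of points in opposite classes. So a wrong voter that appears at similarity $s^2$ has inner product $s^2+c$ with the query. If it does so for many queries, those queries have mutual inner products of about $(s^2+c)^2$ or more, and they are correct voters for each other. To outvote them, one needs new wrong voters with inner product $(s^2+c)^2+c$, and so on. The process ends when the required inner product exceeds $1$. If the misled queries have total mass $\varepsilon$, each round multiplies the sample size needed by $1/\varepsilon$.

## 4 A small numerical illustration

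Iterating (2) gives the values in Table 1.

| $\rho$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/6$ | $1/7$ | $1/8$ | $1/9$ |
|---|---|---|---|---|---|---|---|---|
| $N$ | 1 | 2 | 2 | 3 | 5 | 7 | 13 | $\infty$ |

*Table 1. Under bounded noise, excess risk $\varepsilon$ requires a sample of order $\varepsilon^{-N}$.*

The first jumps of $N$ are at $\rho=1/3$, $\rho=\sqrt5-2$ and $\rho\approx0.195$. The exponent for arbitrary noise need not be an integer. It equals $2$ for $\rho>1/3$ and $3$ for $\rho=1/3$, and it is approximately $3.63$ for $\rho=1/4$.

The threshold $c=1/4$ is the cusp of the Mandelbrot set. Klebanoff [10] proved that the number of iterations needed for the orbit of $0$ to exceed $2$ is asymptotic to $\pi/\sqrt{c-1/4}$ as $c\downarrow1/4$. Passing from $1$ to $2$ takes at most three steps, so

$$N\sim\frac{4\sqrt2\,\pi}{3\sqrt{9\rho-1}}\qquad\text{as }\rho\downarrow 1/9 .$$

## 5 Concluding remarks

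With suitable weights, the majority of good experts assumed in [5] can be reduced to any fraction above one ninth, and no further if the guarantee is to be uniform in $M$. The lower bounds describe aggregation by consensus. Methods that score each expert separately are not subject to them; see [4] and [11].

Our weights use $\rho$ and an upper bound $\beta$, and we have not studied adaptation to these quantities. We also make no claim that the exponents of $\beta$ in Theorem 1 are optimal.

## 6 Appendix: Proof of results

The proof of Theorem 1 rests on two lemmas. We write $t_+=\max\{t,0\}$.

**Lemma 1.** *Let $\gamma$ be a finite measure with finite support on the unit sphere of a Euclidean space. Let $u_0$ be a unit vector, $t\in[0,1]$ and $\delta>0$. Put $\mathcal N(u)=\{u':\langle u,u'\rangle\ge t^2-\delta\}$. Then*

$$\int_{\{u:\ \langle u,u_0\rangle_+\ge t\}}\frac{\gamma(du)}{\gamma(\mathcal N(u))}\le1+\frac1\delta .$$

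*For $t=0$ the integral is over the whole sphere.*

*Proof.* Consider the support points in the domain of integration. Choose $u_1,u_2,\dots$ successively, with $u_i$ minimizing $\gamma(\mathcal N(u))$ among those not covered by $\mathcal N(u_1),\dots,\mathcal N(u_{i-1})$. Since $u_i\in\mathcal N(u_i)$, all are covered after some number $k$ of steps.

The points first covered at step $i$ have total mass at most $\gamma(\mathcal N(u_i))$, and their denominators are at least $\gamma(\mathcal N(u_i))$. Hence the integral is at most $k$. If $k\ge1$, then

$$k^2t^2\le\Big\|\sum_{i=1}^ku_i\Big\|^2\le k+k(k-1)(t^2-\delta),$$

where for $t>0$ the first inequality follows by projecting on $u_0$. Therefore $(k-1)\delta\le1$. ∎

We next discretize (2). For an integer $K\ge2$, let $\delta=1/(K-1)$ and $\Gamma=\{0,\delta,2\delta,\dots,1\}$. For $e\in\{0,1\}$, let $f_e(s)$ be the largest multiple of $\delta$ not exceeding $(s^2+ce-3\delta)_+$. For $s\in\Gamma$, let $V(s)$ be the supremum of $\sum_{i\ge0}\lambda^{z_i}$ over the infinite words for which the orbit $s,\ f_{\omega_1}(s),\ f_{\omega_2}(f_{\omega_1}(s)),\dots$ stays in $[0,1]$.

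**Lemma 2.** *Let $\rho>1/9$. Suppose that $\lambda=0$ and $\Lambda=N$, or that $\lambda=1/2$ and $\Lambda>\widetilde N$. For $K$ large enough and all $s\in\Gamma$,*

$$\frac1{1-\lambda}\le V(s)\le\Lambda,\qquad\text{and}\qquad V(s)\ge1+\lambda^{1-e}\,V(f_e(s))\ \text{ whenever } f_e(s)\le1.\tag{3}$$

*Proof.* The word of zeros gives the first inequality. Prefixing the letter $e$ to a word gives the last. The maps $f_e$ are nondecreasing, so $V$ is nonincreasing, and it remains to bound $V(0)$.

We have $|f_e(s)-s^2-ce|\le4\delta$. So, for fixed $n$ and small $\delta$, every inadmissible word of length $n$ also carries the discretized orbit of $0$ beyond $1$. For $\lambda=0$, applying this to the word $1^N$ gives $V(0)\le N$.

Let $\lambda=1/2$. If $8\delta\le c-1/4$, then $f_1(s)\ge s+(c-1/4)/2$. Runs of ones therefore have length at most some integer $b$ independent of $\delta$. It follows that

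$$\sum_{i>n}2^{-z_i}\le2(b+1)\,2^{-\lfloor n/(b+1)\rfloor}.$$

Choose $n$ so that this is at most $\Lambda-\widetilde N$. For small $\delta$, the first $n$ letters of every word in the definition of $V(0)$ form an admissible word. The terms with $i\le n$ then sum to at most $\widetilde N$. ∎

### Proof of Theorem 1

Take $\lambda=0$ and $\Lambda=N$ in a), and $\lambda=1/2$ in b). Fix $K$ as in Lemma 2. Define

$$\varepsilon=\Big(\beta^{1/(1-\lambda)}+\frac1l\Big)^{1/\Lambda},\qquad w(t)=\sum_{s\in\Gamma}\varepsilon^{V(s)}\ \mathbb I\Big\{t\le\frac{1-\rho}2\,(1-s^2+2\delta)\Big\}.\tag{4}$$

We may assume $\varepsilon<1$, since otherwise the claim is trivial. Note that $\beta\le\varepsilon^{(1-\lambda)\Lambda}\le\varepsilon$ and $1/l\le\varepsilon^\Lambda$. Put

$$S(x,x')=1-\frac{2d(x,x')}{1-\rho},\qquad I_s(x,x')=\mathbb I\{S(x,x')\ge s^2-2\delta\}.$$

Then $W(x,x'):=w(d(x,x'))=\sum_{s\in\Gamma}\varepsilon^{V(s)}I_s(x,x')$.

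*Step 1: geometry.* Let $g_1,\dots,g_R$ be the good experts, with $R\ge\rho M$. The numbers

$$p_m=\frac1{1-\rho}\Big(\frac1M-\frac\rho R\,\mathbb I_{\{m\le R\}}\Big)$$

are nonnegative and sum to one. Hence $u(x)=\big(\sqrt{p_m}\,(2g_m(x)-1)\big)_{m\le M}$ is a unit vector. If $d_R(x,x')$ is the fraction of good experts that separate $x$ from $x'$, then

$$S(x,x')=\langle u(x),u(x')\rangle-c\,d_R(x,x').\tag{5}$$

For $y\in\{0,1\}$, let $G_y$ be the set of points at which $g^*=y$ and at most a fraction $\delta/(2c)$ of the good experts differ from $g^*$. Let $E$ be the complement of $G_0\cup G_1$. By (1) and Markov's inequality,

$$\nu(E)\le2c\beta/\delta.\tag{6}$$

Fix $y$ and let $x\in G_y$. We have $c\,d_R(x,x')\le\delta$ for $x'\in G_y$, and $c\,d_R(x,x')\ge c-\delta$ for $x'\in G_{1-y}$. Put $e(x')=\mathbb I_{\{x'\in G_{1-y}\}}$. For $s,t\in\Gamma$, (5) gives

$$x'\in G_y\ \text{ and }\ \langle u(x),u(x')\rangle\ge t^2-\delta\quad\Longrightarrow\quad I_t(x,x')=1,\tag{7}$$

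$$I_s(x,x')=1\quad\Longrightarrow\quad\langle u(x),u(x')\rangle_+\ge f_{e(x')}(s).\tag{8}$$

*Step 2: the expected vote.* For $x\in G_y$ define

$$A(x)=\int_{G_y}W(x,x')\,\nu(dx'),\qquad B(x)=\int_{\mathcal F\setminus G_y}W(x,x')\,\nu(dx'),\qquad Q(x)=\int W(x,x')^2\,\mu(dx').$$

Let $\gamma$ be the image under $u$ of the restriction of $\nu$ to $G_y$. By (7), for every $t\in\Gamma$,

$$A(x)\ge\varepsilon^{V(t)}\,\gamma\{u':\langle u(x),u'\rangle\ge t^2-\delta\}.$$

In particular $A>0$ at $\nu$-almost every point of $G_y$. Lemma 1 with $t=0$ gives

$$\int_{G_y}\frac{d\nu}{lA}\le\frac{K\varepsilon^{-V(0)}}{l}\le K.\tag{9}$$

Now fix $x'\in\mathcal F$ and $s\in\Gamma$, and let $e$ be either $0$ or $e(x')$. By (8) and Lemma 1 with $u_0=u(x')$ and $t=f_e(s)$,

$$\int_{G_y}\frac{I_s(x,x')}{A(x)}\,\nu(dx)\le K\varepsilon^{-V(f_e(s))}\qquad\text{if }f_e(s)\le1,\tag{10}$$

and the integral is zero if $f_e(s)>1$.

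By (3), we have $V(s)-V(f_1(s))\ge1$ when $f_1(s)\le1$, and always $V(s)-V(f_0(s))\ge1-(1-\lambda)\Lambda$. Multiply (10) by $\varepsilon^{V(s)}$ and sum over the $K$ values of $s$. Then integrate over $x'\in G_{1-y}$ with $e=1$, and over $x'\in E$ with $e=0$. Using (6), we get

$$\int_{G_y}\frac BA\,d\nu\le K^2\varepsilon+K^2\nu(E)\,\varepsilon^{1-(1-\lambda)\Lambda}\le K^2\Big(1+\frac{2c}\delta\Big)\varepsilon.\tag{11}$$

Let $G_y'=\{x\in G_y:A(x)>0,\ B(x)\le A(x)/2\}$. By (6), (11) and Markov's inequality, the complement of $G_0'\cup G_1'$ has $\nu$-measure at most a constant times $\varepsilon$. It remains to bound the contribution of $G_y'$ to (1).

*Step 3: fluctuations.* Let $x\in G_y'$ and $Z_i=W(x,X_i)(2Y_i-1)(2y-1)$. Then $\mathbb EZ_i\ge A(x)-B(x)\ge A(x)/2$ and $\mathbb EZ_i^2=Q(x)$. The event $g_w(x)\ne y$ implies $\sum_iZ_i\le0$. By Chebyshev's inequality,

$$P(x):=\mathbb P\big(g_w(x)\ne y\big)\le\frac{4Q(x)}{lA(x)^2}.\tag{12}$$

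In case a), we have $W\le K\varepsilon$ and $\mu\le\nu/h$. So $Q\le K\varepsilon(A+B)/h\le3K\varepsilon A/(2h)$ on $G_y'$. By (12) and (9),

$$\int_{G_y'}P\,d\nu\le\frac{6K\varepsilon}h\int_{G_y}\frac{d\nu}{lA}\le\frac{6K^2\varepsilon}h .$$

In case b), we have $W^2\le K\sum_s\varepsilon^{2V(s)}I_s$, and (3) gives $2V(s)-V(f_0(s))\ge2$. Integrating (10), with $e=0$, against $\mu(dx')$ yields $\int_{G_y}(Q/A)\,d\nu\le K^3\varepsilon^2$. Since $P\le\sqrt P$, it follows from (12), the Cauchy–Schwarz inequality and (9) that

$$\int_{G_y'}P\,d\nu\le2\Big(\int_{G_y}\frac QA\,d\nu\Big)^{1/2}\Big(\int_{G_y}\frac{d\nu}{lA}\Big)^{1/2}\le2K^2\varepsilon .$$

Summing over $y$ completes the proof. ∎

### Proof of Theorem 2

In a), take $\lambda=0$, $\Lambda=N$ and the word of $n=N-1$ ones, which may be empty. In b), take $\lambda=1/2$ and an admissible word of finite length $n$ with $\sum_{i=0}^n\lambda^{z_i}\ge\Lambda$. Let $s_0,\dots,s_n$ be the orbit of the chosen word.

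*Step 1: levels.* Put $a_n=1$ and $a_{i-1}=1+\lambda^{1-\omega_i}a_i$, so that $a_0=\sum_{i=0}^n\lambda^{z_i}\ge\Lambda$. Let $0=\tau_0<\dots<\tau_r=1$ be the distinct values among $s_0,\dots,s_n,1$. Define

$$v_j=\max\big(\{1\}\cup\{a_i:s_i\ge\tau_j\}\big),\qquad J=\{j:v_j>1\}.$$

The $v_j$ are nonincreasing and $v_0\ge\Lambda$.

For $j\in J$, choose an index $i$ attaining the maximum. Necessarily $i<n$. Set $e_j=\omega_{i+1}$, and define $j^+$ by $\tau_{j^+}=s_{i+1}$. Since $s_i\ge\tau_j$ and $v_{j^+}\ge a_{i+1}$,

$$\tau_{j^+}\ge\tau_j^2+c\,e_j,\qquad v_{j^+}\ge(2-e_j)(v_j-1).\tag{13}$$

In case a), every $e_j$ equals $1$. None of these quantities depends on $l$.

*Step 2: random signs on a tree.* Put

$$\varepsilon=l^{-1/v_0},\qquad H_j=\varepsilon^{1-v_j},\qquad n_j=2^{\,j+\lceil\log_2(l\varepsilon^{v_j})\rceil}.$$

Then $n_0=1$, each ratio $n_{j+1}/n_j$ is an integer at least $2$, and

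$$l\varepsilon^{v_j}\le n_j\le2^{r+1}\,l\varepsilon^{v_j}.\tag{14}$$

Take the rooted tree of depth $r$ in which every node of depth $j<r$ has $n_{j+1}/n_j$ children. For nodes $x$ and $b$, write $x\wedge b$ for the depth of their last common ancestor. A node counts as its own ancestor.

For $\theta\in[0,1)$ and $k\ge2$, there are exchangeable signs $\xi_1,\dots,\xi_k$ with mean $\theta$ and $\mathbb E\xi_1\xi_2<\theta^2$. To construct them, start with two signs of mean $\theta$ that are never both negative. Their product has mean $2\theta-1<\theta^2$. Add $k-2$ independent signs of mean $\theta$, and permute all $k$ at random.

Give the root the sign $+1$. The children of a node of depth $j$ receive its sign multiplied by such a family, with $\theta=\tau_j/\tau_{j+1}$, independently for different nodes. The law of the resulting signs $(\sigma_b)$ is invariant under automorphisms of the rooted tree. For leaves $x,x'$, multiplying along paths gives

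$$\mathbb E\sigma_x\sigma_b=\tau_j\ \text{ if $b$ is the ancestor of $x$ of depth $j$},\qquad \mathbb E\sigma_x\sigma_{x'}<\tau_j^2\ \text{ if }x\wedge x'=j<r.\tag{15}$$

*Step 3: the problem.* Let $p=2^{-r-2}/(r+1)$ and $\kappa=p/(16(r+1))$. The space $\mathcal F$ is finite and consists of the following distinct points.

- The leaves, with $\eta=1$. They share the mass $\kappa\varepsilon$ equally.
- A *decoy* $(j,b)$ for every $j\in J$ and every node $b$ of depth $j^+$. Its mass is $pH_j^{2-e_j}/l$. It has $\eta=0$ if $e_j=1$. It has $\eta=1/2$ if $e_j=0$, and we then call it *noisy*.
- One further point, with $\eta=0$, that carries the remaining mass.

By (13) and (14), the decoys have total mass at most $(r+1)2^{r+1}p=1/2$. So this is a probability distribution, and in case a) it has no noise.

A good expert answers $1$ on the leaves and the noisy decoys, and $0$ elsewhere. Its risk is $L^*$. A *sign expert* answers $(1+\sigma_x)/2$ on a leaf $x$, $(1+\sigma_b)/2$ on a decoy $(j,b)$, and $0$ on the last point.

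Suppose first that $d$ is the probability of separation by a random expert, which is good with probability $\rho$ and is otherwise a sign expert drawn as in Step 2. For a leaf $x$ and $j\in J$, let $x^{(j)}$ be the decoy $(j,b)$ with $b$ an ancestor of $x$. With $S=1-2d/(1-\rho)$ as before, (13) and (15) give

$$S(x,x^{(j)})=\tau_{j^+}-c\,e_j\ge\tau_j^2>S(x,x')\qquad\text{for every leaf $x'$ with }x\wedge x'=j<r.$$

These are finitely many strict comparisons of distances. They persist when $\rho$ is replaced by a nearby rational number at least $\rho$, and the law of the signs by a nearby invariant law with rational probabilities. Listing the experts with the corresponding multiplicities gives a finite panel with at least $\rho M$ good experts.

If $r\in J$, then (13) forces $r^+=r$ and $e_r=0$, so $d(x,x^{(r)})=0$. The finite panel therefore has two properties:

**(P1)** If $x,x'$ are leaves and $x\wedge x'=j\in J$, then $d(x,x^{(j)})\le d(x,x')$.

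**(P2)** The distance from a leaf $x$ to a decoy $(j,b)$ depends only on $j$ and $x\wedge b$.

The second follows from the invariance of the law of the signs.

*Step 4: all tolerances fail together.* Fix a leaf $x$. Let $U_j$ be the number of observations at leaves $x'$ with $x\wedge x'\ge j$. By (14), $\mathbb EU_j=l\kappa\varepsilon/n_j\le\kappa H_j$. For $j\in J$, the number $D_j$ of observations at $x^{(j)}$ is binomial with mean $pH_j^{2-e_j}$, which tends to infinity with $l$. By the inequalities of Markov and Chebyshev, for large $l$ the event

$$U_j<pH_j/4\quad(0\le j\le r),\qquad D_j\ge pH_j^{2-e_j}/4\quad(j\in J)\tag{16}$$

has probability at least $1/2$. On this event $U_j=0$ for $j\notin J$, since then $H_j=1$.

Call the sum of $2Y_i-1$ over the observations in a set its *balance*. Divide the noisy decoys $(j,b)$ into at most $(r+1)^2$ groups according to $j$ and $x\wedge b$. Each noisy $x^{(j)}$ forms a group by itself.

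Given the $X_i$, the balances of the groups are independent sums of fair signs. A sum $\Sigma$ of $m\ge1$ fair signs has $\mathbb E\Sigma^2=m$ and $\mathbb E\Sigma^4\le3m^2$. By the Paley–Zygmund inequality and symmetry, $\mathbb P(\Sigma\le-\sqrt m/2)\ge3/32$. This bound is trivial for $m=0$. Hence, with probability at least

$$q=\tfrac12\,(3/32)^{(r+1)^2},$$

(16) holds and every group has balance at most $-\sqrt m/2$, where $m$ is its number of observations. On this event every $x^{(j)}$, noisy or not, has balance at most $-pH_j/4$.

Assume this event, and consider any window $\{x':d(x,x')\le\alpha\}$. By (P2), it contains each group entirely or not at all. So only leaves can contribute positively to its balance. If it contains no observed leaf, its balance is at most zero.

Otherwise, let $j$ be the smallest value of $x\wedge x'$ over the observed leaves $x'$ in the window. Then $U_j>0$, so $j\in J$, and by (P1) the window contains $x^{(j)}$. Its balance is at most $U_j-pH_j/4<0$.

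Thus, with probability at least $q$, we have $g_T(x,\alpha)=0$ for all $\alpha$, while $\eta(x)=1$. By (1), every consensus rule has excess risk at least $q\kappa\varepsilon\ge q\kappa\,l^{-1/\Lambda}$. ∎

**Remark 3.** Unless $\rho$ is a jump point of $N$, part a) already holds with $M=O(\log l)$. Run Steps 1 and 2 with a slightly larger value of $c$ that has the same $N$. The comparisons in (P1) then hold with a margin independent of $l$, and (P2) is not needed because no decoy is noisy. Since $|\mathcal F|=O(l)$, Hoeffding's inequality and a union bound show that $O(\log l)$ independently drawn sign experts preserve these comparisons with positive probability.

### Proof of Theorem 3

Let $k=8l$ and $\mathcal F=\{x_0,x_1,\dots,x_k\}$. Give mass $1/2$ to $x_0$ and mass $1/(2k)$ to each other point. In the first problem $Y=\mathbb I_{\{X\ne x_0\}}$, and in the second $Y=\mathbb I_{\{X=x_0\}}$. In both, the labels $Y_i$ are independent fair bits.

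Take as experts the indicators of the $M_0=\binom{k}{k/4}$ subsets of $\{x_1,\dots,x_k\}$ of size $k/4$. For distinct $i,j\ge1$, exactly $M_0/4$ of them separate $x_i$ from $x_0$, and exactly $\frac{3k}{8(k-1)}M_0$ separate $x_i$ from $x_j$. Add

$$R=\frac{3k}{8(k-1)}M_0-\frac{M_0}4>\frac{M_0}8$$

copies of the true labelling. Then $R/(R+M_0)>1/9\ge\rho$. Moreover, in both problems all pairs of distinct points are at the same distance $d_0$.

Fix $j\ge1$. With probability at least $15/16$, the point $x_j$ is not in the sample, and every observation is at distance $d_0$ from it.

a) In that case each window around $x_j$ contains either no observation or all of them. The balance of the whole sample is at most zero with probability at least $1/2$. So in the first problem every consensus rule has risk at least $\frac12\big(\frac12-\frac1{16}\big)=\frac7{32}>\frac15$.

b) Let $q$ be the probability that the given function returns $0$ on $(d_0,Y_i)_{i\le l}$. It is the same in both problems. The risk is at least $\frac12\big(q-\frac1{16}\big)$ in the first and at least $\frac12\big(1-q-\frac1{16}\big)$ in the second. One of these is at least $7/32$. ∎

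## References

[1] J. M. Aldaz. Boundedness of averaging operators on geometrically doubling metric spaces. *Ann. Acad. Sci. Fenn. Math.* 44 (2019).

[2] G. Biau, A. Fischer, B. Guedj and J. D. Malley. COBRA: a combined regression strategy. *J. Multivariate Anal.* 146 (2016).

[3] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10 (2006).

[4] K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. *Advances in Neural Information Processing Systems* 22 (2009).

[5] A. Cholaquidis, R. Fraiman, J. Kalemkerian and P. Llop. An optimal aggregation type classifier. arXiv:1411.2687 (2014). Extended version: A nonlinear aggregation type classifier. *J. Multivariate Anal.* 146 (2016), arXiv:1509.01604.

[6] L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8 (1980).

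[7] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10 (2000).

[8] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Ser. B* 67 (2005).

[9] S. M. Johnson. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8 (1962).

[10] A. Klebanoff. $\pi$ in the Mandelbrot set. *Fractals* 9 (2001).

[11] G. Lecué. Optimal rates of aggregation in classification under low noise assumption. *Bernoulli* 13 (2007).

[12] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34 (2006).

[13] M. Mojirsheibani. Combining classifiers via discretization. *J. Amer. Statist. Assoc.* 94 (1999).

[14] M. Mojirsheibani. A kernel-based combined classification rule. *Statist. Probab. Lett.* 48 (2000).

[15] M. Mojirsheibani and J. Kong. An asymptotically optimal kernel combined classifier. *Statist. Probab. Lett.* 119 (2016).

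[16] M. Mojirsheibani and W. Pouliot. A nearest-neighbor-based ensemble classifier and its large-sample optimality. *J. Stat. Comput. Simul.* 91 (2021).
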